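# Optimized Hunter approximations of distributionally robust joint chance constraints with acyclic overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xie, Ahmed and Jiang proved that a distributionally robust joint chance constraint splits without loss into single chance constraints with optimized risk levels, provided that the inequalities have disjoint uncertain parameters and separate ambiguity sets. We extend this theorem to inequalities that share parameters. We replace the union bound by a Hunter-type tree bound whose weights are optimized together with the risk levels. The resulting system has one constraint per inequality. It is exact when the parameter sets form a junction tree, the ambiguity set is specified by convex families of marginals, and the parameters shared along each edge have a known distribution. The junction tree condition cannot be removed. For convex, weakly compact families, the shared distributions may be unknown, and a modified system is exact up to an arbitrarily small tolerance.

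We then prove that the worst-case probability over all couplings of Gaussian marginals on a junction tree satisfies Ehrhard's inequality. With such marginals and right-hand side uncertainty, the feasible region is therefore convex for every risk level $\epsilon\in(0,1)$. The corresponding result of Xie, Ahmed and Jiang needs disjoint parameters and $\epsilon\le 1/2$. We also give finite-dimensional exact reformulations for nonnegatively correlated Gaussian pairs on a tree and for discrete marginals on a junction tree.

**Mathematics Subject Classification** 90C15 · 90C47 · 60E15

## 1 Introduction

### 1.1 Setting

Let $\xi=(\hat\xi_1,\dots,\hat\xi_m)$ be a random vector whose distribution is known only to lie in a nonempty set $\mathcal P$ of Borel probability measures. Write $[I]=\{1,\dots,I\}$ and let $I\ge2$. The $i$th uncertain inequality involves the subvector $\xi_i=(\hat\xi_k)_{k\in J_i}$, where $J_1\cup\dots\cup J_I=[m]$. At a decision $x\in\mathbb R^n$, it holds on the set
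$$G_i(x)=\{\xi_i\in\mathbb R^{J_i}: a_i(x)^\top\xi_i\le b_i(x)\},$$
where $a_i$ and $b_i$ are affine. We speak of *right-hand side uncertainty* when every $a_i$ is constant. For $\epsilon\in(0,1)$, the distributionally robust joint chance constraint defines the region
$$Z=\Big\{x:\ \inf_{\mathbb P\in\mathcal P}\mathbb P\{\xi_i\in G_i(x)\ \forall i\in[I]\}\ge1-\epsilon\Big\}.\tag{1}$$

Let $\operatorname{Proj}_i(\mathbb P)$ be the distribution of $\xi_i$ under $\mathbb P$, and put $\mathcal D_i=\operatorname{Proj}_i(\mathcal P)$. The optimized Bonferroni approximation of $Z$ is
$$Z_B=\Big\{x:\ \exists s\ge0,\ \sum_i s_i\le\epsilon,\ \sup_{\mathbb P_i\in\mathcal D_i}\mathbb P_i\{\xi_i\notin G_i(x)\}\le s_i\ \ \forall i\Big\}.\tag{2}$$
Xie, Ahmed and Jiang [28, Theorem 3] showed that $Z=Z_B$ under the following separability assumption.

**(A1)** The sets $J_i$ are pairwise disjoint, and $\mathcal P=\{\mathbb P:\operatorname{Proj}_i(\mathbb P)\in\mathcal D_i\ \forall i\}$.

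Disjointness excludes ramping constraints in consecutive periods, constraints exposed to a common factor, and models with bivariate information. Without it, (2) can overstate the risk by a factor of $I$, as $I$ copies of one inequality show. We ask how risk can be allocated without loss when the sets $J_i$ overlap.

### 1.2 Related literature

Nemirovski and Shapiro [14] raised the problem of optimizing the risk levels in (2). The exactness theorem of [28] rests on Rüschendorf's proof [20] that the Fréchet bound is sharp for non-overlapping marginals. Bivariate marginals and alternatives to the union bound are both proposed in [28] as directions for further work.

For overlapping marginals, Rüschendorf [21] obtained Bonferroni-type bounds and a conditioning method, which Embrechts and Puccetti [6] developed further. Conditioning is exact when all marginals overlap in one common subvector, but these bounds are not tight in general; see the discussion in [15]. Fan, Park and Xu [8] give duality results for Wasserstein balls around overlapping marginals.

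The tree bound of Hunter [10] and Worsley [26] is known to be tight in several cases where the information concerns only the events themselves, such as lower bounds on pairwise intersections [3] or pairwise independence [18]. For discrete pairwise marginals on a tree, an expression of the same form gives the least probability of a single configuration [25]. With finite supports and acyclic overlap, many worst-case quantities can be computed by linear programming [4, 15, 19]. Sharp union bounds from general intersection data are NP-hard to compute [11].

Under right-hand side uncertainty, $Z$ is convex if $\mathcal P$ consists of one log-concave distribution [17]. Convexity is also known for certain moment sets [9, 27], and for certain chance constraints over Wasserstein balls [22]. For disjoint Gaussian marginals, [28, Theorems 3 and 10] gives convexity when $\epsilon\le1/2$. We know of no earlier convexity theorem for general junction trees of Gaussian marginals.

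### 1.3 Contributions

We define an *optimized Hunter approximation* $Z_H$, which satisfies $Z_B\subseteq Z_H\subseteq Z$, and prove the following.

1. Suppose that the $J_i$ form a junction tree, that $\mathcal P$ is specified by convex families of marginals, and that the subvector shared along each edge has a known distribution. Then $Z=Z_H$ (Theorem 3). Convexity is needed only for inequalities that share parameters, so the result contains [28, Theorem 3]. It rests on a sharp Fréchet bound for arbitrary Borel marginals on a junction tree (Theorem 2).
2. For every family $J_1,\dots,J_I$, a single instance makes $Z_H$ inexact on all trees that are not junction trees (Theorem 4).
3. For Gaussian marginals on a junction tree, the worst-case probability satisfies Ehrhard's inequality (Theorem 6). Under right-hand side uncertainty, $Z$ is then convex for all $\epsilon\in(0,1)$ (Theorem 7).
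4. We give finite-dimensional exact reformulations for threshold constraints with nonnegatively correlated Gaussian pairs on a tree, and for finitely supported marginals on a junction tree (Theorems 8 and 9).
5. For convex, weakly compact families of marginals on a junction tree, we remove the assumption of known shared distributions, at the price of an arbitrarily small tolerance (Theorem 10).

These are structural results. The NP-hardness results of [28] continue to apply to the general model.

## 2 Optimized Hunter approximation

### 2.1 Hunter's inequality and junction trees

Let $T=([I],E)$ be a tree rooted at node 1. Let $E_i$ be the set of edges at node $i$. For $i\ne1$, let $e(i)$ be the edge joining $i$ to its parent $i^-$. For $e=\{i,j\}$, put $J_e=J_i\cap J_j$ and $\xi_e=(\hat\xi_k)_{k\in J_e}$. The space $\mathbb R^{\emptyset}$ is a single point.

**Definition 1** (*Hunter's inequality* [10, 26]) For events $V_1,\dots,V_I$, this is the bound
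$$\mathbb P\Big\{\bigcup_iV_i\Big\}\le\sum_i\mathbb P\{V_i\}-\sum_{\{i,j\}\in E}\mathbb P\{V_i\cap V_j\}.$$

**Definition 2** (*Junction tree*) The tree $T$ is a *junction tree* if $\{i:k\in J_i\}$ is connected in $T$ for every $k\in[m]$. Distributions $\mathbb P_i$ on $\mathbb R^{J_i}$ are *consistent* if, for every edge $e=\{i,j\}$, the distributions $\mathbb P_i$ and $\mathbb P_j$ give $\xi_e$ the same distribution $\mathbb P_e$. We write $\mathcal M(\mathbb P_1,\dots,\mathbb P_I)$ for the set of distributions on $\mathbb R^m$ with these marginals.

For example, sliding windows $J_i=\{i,\dots,i+k\}$ form a junction tree along a path. We use two classical results.

**Lemma 1** (Vorob'ev [24], Kellerer [12]) *If $T$ is a junction tree and the $\mathbb P_i$ are consistent, then $\mathcal M(\mathbb P_1,\dots,\mathbb P_I)\neq\emptyset$.*

**Lemma 2** (Fan [7]) *Let $\mathcal X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a nonempty convex set. Let $K:\mathcal X\times\mathcal Y\to\mathbb R$ be concave and upper semicontinuous in its first argument and convex in its second. Then $\max_{\mathcal X}\inf_{\mathcal Y}K=\inf_{\mathcal Y}\max_{\mathcal X}K$.*

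We also use that bounded closed convex subsets of a Hilbert space are weakly compact, and that norm-continuous concave functions on them are weakly upper semicontinuous.

### 2.2 Single constraint approximations

Let $\mathcal W$ be the set of families $w=(w_e)_{e\in E}$ of Borel functions $w_e:\mathbb R^{J_e}\to[0,1]$. With the convention $w_{e(1)}\equiv1$, define the *charge* of inequality $i$ by
$$\ell_i(x,w;\xi_i)=w_{e(i)}(\xi_{e(i)})-\mathbf 1_{G_i(x)}(\xi_i)\min_{e\in E_i}w_e(\xi_e).\tag{3}$$
It lies in $[0,1]$ and depends on $\xi$ only through $\xi_i$. The optimized Hunter approximation is
$$Z_H=\Big\{x:\ \exists w\in\mathcal W,\ s\ge0,\ \sum_is_i\le\epsilon,\ \sup_{\mathbb P_i\in\mathcal D_i}\mathbb E_{\mathbb P_i}[\ell_i(x,w;\xi_i)]\le s_i\ \ \forall i\Big\}.\tag{4}$$

If each $w_e$ is the indicator of a set $U_e$, then (4) consists of $I$ chance constraints. Node $i$ is charged when the parameters it shares with its parent lie in $U_{e(i)}$, and yet its own inequality fails or the parameters it shares with a child $j$ lie outside $U_{e(j)}$.

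### 2.3 Comparison of approximation schemes

**Lemma 3** *If real numbers satisfy $u_i\le w_e$ for all $i\in[I]$ and $e\in E_i$, then $\sum_iu_i-\sum_ew_e\le\min_iu_i$.*

*Proof* Fix a node $r$, and match each $i\ne r$ with the first edge on its path to $r$. This is a bijection onto $E$, so $\sum_{i\ne r}u_i\le\sum_ew_e$. □

**Theorem 1** *For every tree $T$ and every $\mathcal P$, we have $Z_B\subseteq Z_H\subseteq Z$.*

*Proof* Setting $w\equiv1$ in (4) gives (2). Lemma 3 with $u_i=\mathbf 1_{G_i(x)}\min_{e\in E_i}w_e$ gives
$$\sum_i\ell_i(x,w;\xi_i)\ \ge\ \mathbf 1\{\xi_i\notin G_i(x)\text{ for some }i\}.\tag{5}$$
Taking expectations under any $\mathbb P\in\mathcal P$ proves the second inclusion. □

### 2.4 Exactness of optimized Hunter approximation

We first treat fixed marginals. For consistent $\mathbb P_1,\dots,\mathbb P_I$ and Borel sets $G_i\subseteq\mathbb R^{J_i}$, put
$$p(G)=\inf_{\mathbb P\in\mathcal M(\mathbb P_1,\dots,\mathbb P_I)}\mathbb P\{\xi_i\in G_i\ \forall i\},\qquad
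\Lambda(w)=\sum_i\mathbb E_{\mathbb P_i}\Big[\mathbf 1_{G_i}\min_{e\in E_i}w_e\Big]-\sum_e\mathbb E_{\mathbb P_e}[w_e].$$
When $G_i=G_i(x)$, we have $\sum_i\mathbb E_{\mathbb P_i}[\ell_i]=1-\Lambda(w)$.

**Theorem 2** *Let $T$ be a junction tree and let the $\mathbb P_i$ be consistent. Then the infimum defining $p(G)$ is attained, and*
$$p(G)=\max_{w\in\mathcal W}\Lambda(w)=\max_{(U_e)}\Big\{\sum_i\mathbb P_i\{\xi_i\in G_i,\ \xi_e\in U_e\ \forall e\in E_i\}-\sum_e\mathbb P_e(U_e)\Big\},\tag{6}$$
*where $U_e$ ranges over the Borel subsets of $\mathbb R^{J_e}$.*

The proof turns the coupling problem into a transportation problem between the nodes and the edges of $T$. As in Strassen's theorem for two marginals [23], the dual problem has a solution given by sets.

*Proof* Lemma 3 gives $\Lambda(w)\le p(G)$ for all $w\in\mathcal W$. We construct a weight and a distribution for which equality holds.

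*Step 1: enlarging the range of the weights.* Let $\mathcal W'\subseteq\prod_eL^2(\mathbb P_e)$ consist of the families with values in $[-1,2]$. Extend $\Lambda$ to $\mathcal W'$ by writing its $i$th integrand as $\min\{\mathbf 1_{G_i},\min_{e\in E_i}w_e\}$. Let $\bar w_e$ be the truncation of $w_e$ to $[0,1]$, and let $w_e^-=\max\{-w_e,0\}$. Then
$$\min\Big\{\mathbf 1_{G_i},\min_{e\in E_i}w_e\Big\}=\mathbf 1_{G_i}\min_{e\in E_i}\bar w_e-\max_{e\in E_i}w_e^-,\qquad w_e\ge\bar w_e-w_e^-.$$
Moreover,
$$\sum_i\mathbb E\max_{e\in E_i}w_e^-\ \ge\ \sum_{i\ne1}\mathbb E\,w^-_{e(i)}=\sum_e\mathbb E\,w_e^-.$$
Hence $\Lambda(w)\le\Lambda(\bar w)$.

*Step 2: a saddle point.* Let $\Pi$ consist of the families of nonnegative functions $\pi_{i,a}\in L^2(\mathbb P_i)$, indexed by $i\in[I]$ and $a\in E_i\cup\{*\}$, with $\sum_a\pi_{i,a}=1$ for each $i$. Define
$$K(w,\pi)=\sum_i\mathbb E_{\mathbb P_i}\Big[\pi_{i,*}\mathbf 1_{G_i}+\sum_{e\in E_i}\pi_{i,e}w_e\Big]-\sum_e\mathbb E_{\mathbb P_e}[w_e].$$
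Then $\min_\pi K(w,\pi)=\Lambda(w)$. Conditioning on $\xi_e$ gives
$$K(w,\pi)=\sum_i\mathbb E_{\mathbb P_i}[\pi_{i,*}\mathbf 1_{G_i}]+\sum_e\mathbb E_{\mathbb P_e}[w_ed_e],\qquad d_e=\sum_{i\in e}\mathbb E_{\mathbb P_i}[\pi_{i,e}\mid\xi_e]-1.$$

The sets $\mathcal W'$ and $\Pi$ are convex and weakly compact, and $K$ is affine and weakly continuous in each argument. Put $v=\max_{\mathcal W'}\Lambda$. By Lemma 2 and compactness of $\Pi$, there is $\pi\in\Pi$ with $K(w,\pi)\le v$ for all $w\in\mathcal W'$.

By Step 1, some $w^*\in\mathcal W$ has $\Lambda(w^*)=v$, and so $K(w^*,\pi)=v$. The family $w_e=w_e^*+\operatorname{sign}d_e$ belongs to $\mathcal W'$. Therefore $v+\sum_e\mathbb E|d_e|\le v$, and we conclude that
$$d_e=0\ \text{ a.s. for all }e,\qquad v=\sum_i\mathbb E_{\mathbb P_i}[\pi_{i,*}\mathbf 1_{G_i}].\tag{7}$$

*Step 3: the worst-case distribution.* At node $i$, draw $\xi_i\sim\mathbb P_i$, and then draw a label $\alpha_i\in E_i\cup\{*\}$ with conditional probabilities $\pi_{i,a}(\xi_i)$. For an edge $e=\{i,j\}$ with $i<j$, let node $i$ record the bit $\beta_e=\mathbf 1\{\alpha_i=e\}$ and let node $j$ record the bit $\beta_e=\mathbf 1\{\alpha_j\ne e\}$. The bits recorded at a node determine its label.

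By (7), the two endpoints of $e$ give $(\xi_e,\beta_e)$ the same distribution. Also, $T$ remains a junction tree when the bits are added as coordinates. Lemma 1 therefore provides a joint distribution of $\xi$ and all the bits, and its $\xi$-marginal lies in $\mathcal M(\mathbb P_1,\dots,\mathbb P_I)$.

Under this distribution, each edge is the label of exactly one of its endpoints. There are $I$ nodes and $I-1$ edges, so exactly one node has label $*$. Thus
$$\mathbb P\{\xi_i\in G_i\ \forall i\}\le\sum_i\mathbb P\{\alpha_i=*,\ \xi_i\in G_i\}=v=\Lambda(w^*).$$
This proves attainment and the first equality in (6).

*Step 4: rounding.* Put $w^\theta_e=\mathbf 1\{w_e^*>\theta\}$. Then $\Lambda(w^*)=\int_0^1\Lambda(w^\theta)\,d\theta$, so $w^\theta$ is optimal for some $\theta$. □

We now allow ambiguous marginals, under the following assumptions.

**(B1)** $T$ is a junction tree, and $\mathcal P=\{\mathbb P:\operatorname{Proj}_i(\mathbb P)\in\mathcal D_i\ \forall i\}$.

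**(B2)** For each $e\in E$, all members of $\mathcal P$ give $\xi_e$ the same distribution $\mathbb P_e$. The family $\mathcal D_i$ is convex whenever $J_i$ meets some $J_j$ with $j\ne i$.

For instance, $\mathcal D_i$ may prescribe the distributions of the shared subvectors together with arbitrary linear moment conditions on $\xi_i$.

**Theorem 3** *Under (B1) and (B2), $Z=Z_H$. If every $\mathcal D_i$ is a singleton, the weights in (4) may be restricted to indicator functions.*

*Proof* By Theorem 1, it suffices to show that each $x\in Z$ lies in $Z_H$. Put $G_i=G_i(x)$, and write $\Lambda(w;\mathbf P)$ to display the dependence on $\mathbf P=(\mathbb P_1,\dots,\mathbb P_I)$.

Every $\mathbf P\in\prod_i\mathcal D_i$ is consistent by (B2), and $\mathcal M(\mathbf P)\subseteq\mathcal P$ by (B1). Theorem 2 gives
$$\max_{w\in\mathcal W}\Lambda(w;\mathbf P)\ge1-\epsilon.\tag{8}$$

Inequality (8) extends to $\prod_i\operatorname{conv}\mathcal D_i$. Indeed, if $\mathcal D_i$ is not convex, then $J_e=\emptyset$ for all $e\in E_i$. In that case $\Lambda$ depends on $\mathbb P_i$ only through $\mathbb P_i(G_i)$ and is nondecreasing in this number. A finite mixture gives $G_i$ at least as much probability as one of its components does.

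Since the $\mathbb P_e$ are fixed, we may regard $\mathcal W$ as a weakly compact convex subset of the single space $\prod_eL^2(\mathbb P_e)$. The function $\Lambda$ is concave and norm-continuous in $w$ and affine in $\mathbf P$. Lemma 2 yields one $w$ such that
$$\sum_i\mathbb E_{\mathbb P_i}[\ell_i(x,w;\xi_i)]=1-\Lambda(w;\mathbf P)\le\epsilon\qquad\text{for all }\mathbf P\in\prod_i\mathcal D_i.$$
Taking the supremum over each $\mathbb P_i$ separately shows that $x\in Z_H$. The last assertion follows from the second equality in (6). □

**Remark 1** Theorem 3 contains [28, Theorem 3]. Under (A1), both assumptions hold for any tree, and the weights are constants. With $g_i=\inf_{\mathbb P_i\in\mathcal D_i}\mathbb P_i(G_i(x))$, membership in $Z_H$ means that
$$\sum_ig_i\min_{e\in E_i}w_e-\sum_ew_e\ge1-\epsilon$$
for some $w\in[0,1]^E$. Rounding as in Step 4 makes $w$ binary. By Lemma 3, the left-hand side is nonpositive if some $w_e=0$. Hence $w\equiv1$ and $Z_H=Z_B$.

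**Remark 2** Theorem 2 also determines when the union bound itself survives overlap. Comparing $w\equiv1$ with $w_e=1-\mathbf 1_{B_e}$ shows that $1-p(G)=\sum_i\mathbb P_i\{\xi_i\notin G_i\}$ if and only if, for all Borel sets $B_e$,
$$\sum_e\mathbb P_e(B_e)\le\sum_i\mathbb P_i\{\xi_i\in G_i,\ \xi_e\in B_e\text{ for some }e\in E_i\}.$$

Junction trees are the only trees for which Theorem 3 holds on all instances.

**Theorem 4** *For any $J_1,\dots,J_I$, there is an instance with $\mathcal P=\mathcal M(\mathbb P_1,\dots,\mathbb P_I)\ne\emptyset$ such that $Z_H\ne Z$ for every tree $T$ that is not a junction tree.*

*Proof* Put $\delta=1/(mI)$ and $\epsilon=m\delta$. Consider the distribution that puts mass $\delta$ on each unit vector of $\mathbb R^m$ and the remaining mass on $0$. Let the $\mathbb P_i$ be its marginals, and take the inequalities $\sum_{k\in J_i}\hat\xi_k\le x$ with $x\in\mathbb R$. Under every member of $\mathcal P$, each coordinate is nonzero with probability $\delta$. Hence $0\in Z$.

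Suppose that $T$ is not a junction tree. Consider the pairs $(k,C)$ in which $C$ is a connected component of $\{i:k\in J_i\}$ in $T$. Their number $c$ satisfies $m+1\le c\le mI$. Select each pair with probability $\delta$, and select no pair with probability $1-c\delta$. If $(k,C)$ is selected, give every node of $C$ the $k$th unit vector. Give all other nodes the zero vector.

The vector at node $i$ has distribution $\mathbb P_i$, and adjacent nodes agree on their shared coordinates. This agreement is all that (5) uses. Some inequality fails at $x=0$ whenever a pair is selected. Thus $\sum_i\mathbb E_{\mathbb P_i}[\ell_i(0,w;\xi_i)]\ge c\delta>\epsilon$ for every $w$, and $0\notin Z_H$. □

## 3 Ambiguity set based on Gaussian marginals

This section uses the following assumption.

**(B3)** $T$ is a junction tree, and $\mathcal P=\mathcal M(\mathbb P_1,\dots,\mathbb P_I)$ for consistent, possibly degenerate, Gaussian distributions $\mathbb P_i$.

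Members of $\mathcal P$ need not be log-concave, so the classical convexity theory [17] does not apply to them. Nor is concavity apparent from (6), which is a maximum of differences. We derive it from the following inequality, in which $\Phi$ is the standard normal distribution function.

**Theorem 5** (Ehrhard [5], Borell [2]) *Let $\gamma$ be a standard Gaussian measure, let $\lambda\in(0,1)$, and let $c_0,c_1\in\mathbb R$. If Borel sets $A^0,A^1$ satisfy $\gamma(A^k)\ge\Phi(c_k)$ for $k=0,1$, then*
$$\gamma\big((1-\lambda)A^0+\lambda A^1\big)\ge\Phi\big((1-\lambda)c_0+\lambda c_1\big).$$

The worst-case probability obeys the same inequality.

**Theorem 6** *Assume (B3) and let $\lambda\in(0,1)$. Let $G_i^0,G_i^1,G_i^\lambda\subseteq\mathbb R^{J_i}$ be Borel sets with $G_i^\lambda\supseteq(1-\lambda)G_i^0+\lambda G_i^1$ for all $i$. If $p(G^0)>0$ and $p(G^1)>0$, then*
$$\Phi^{-1}(p(G^\lambda))\ge(1-\lambda)\Phi^{-1}(p(G^0))+\lambda\Phi^{-1}(p(G^1)).$$

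We perturb $\Lambda$ by noise so that its optimality conditions become inequalities between Gaussian measures. These conditions are then shown to be preserved under a supremal convolution. The strategy is modeled on concavity maximum principles for elliptic and parabolic equations [13] and on Borell's proof of Theorem 5.

**The perturbed functional.** Attach an extra edge $o$ to node 1 alone, with $J_o=\emptyset$ and a scalar weight $w_o\in[0,1]$. Put $E_1^+=E_1\cup\{o\}$, and $E_i^+=E_i$ for $i\ne1$. Let $\mathcal W^+$ be the set of these extended families of $[0,1]$-valued weights, which we now allow to be universally measurable. Integrals are taken with respect to completed measures.

Let $N_{i,e}$, for $e\in E_i^+$, be independent standard normal variables that are independent of $\xi_i$. For $\sigma\ge0$, put
$$Y_{i,e}=\exp(\sigma N_{i,e}-\sigma^2/2),\qquad R_\sigma(w)=\sum_i\mathbb E\Big[\mathbf 1_{G_i}\min_{e\in E_i^+}w_eY_{i,e}\Big].$$
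Let $\kappa=2I\,\mathbb E|Y_{1,o}-1|+I\sigma$, which tends to $0$ with $\sigma$. For all $G$ and all $w\in\mathcal W^+$,
$$|R_\sigma(w)-R_0(w)|+\sigma\sum_{e\in E}\mathbb E[w_e]\le\kappa.\tag{9}$$

Apply Lemma 3 to $u_i=\mathbf 1_{G_i}\min_{e\in E_i^+}w_e$, noting that $\min_iu_i\le w_o\mathbf 1\{\xi_i\in G_i\ \forall i\}$. Integrating against a worst-case distribution gives
$$R_0(w)-\sum_{e\in E}\mathbb E[w_e]\le p(G)\,w_o.\tag{10}$$
By Theorem 2, equality holds for some $w$ with $w_o=1$.

**Its derivatives.** Fix $\sigma>0$, a node $i$ and an edge $e\in E_i^+$. Since $\mathbb P_i$ is Gaussian, a version of the conditional distribution of $\xi_i$ given $\xi_e=\eta$ is the distribution of $X=L_{i,e}(\eta,\zeta)$. Here $L_{i,e}$ is jointly affine, and $\zeta$ is a standard Gaussian vector independent of the $N_{i,f}$. We use this version for every $\eta$.

Let $X_f$ be the subvector of $X$ indexed by $J_f$. Put $M=\min_{f\in E_i^+\setminus\{e\}}w_f(X_f)Y_{i,f}$, with $\min\emptyset=\infty$. For $t>0$, define
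$$q_{i,e}(\eta,t)=\mathbb E\big[Y_{i,e}\mathbf 1\{X\in G_i,\ tY_{i,e}<M\}\big]=\Pr\{X\in G_i,\ t\exp(\sigma^2)Y_{i,e}<M\}.\tag{11}$$
The second equality holds because weighting by $Y_{i,e}$ shifts $N_{i,e}$ by $\sigma$. We omit $\eta$ when $e=o$.

The variable $Y_{i,e}$ has a density and is independent of $(X,M)$, so $\Pr\{tY_{i,e}=M\}=0$. Hence $q_{i,e}(\eta,\cdot)$ is continuous on $(0,\infty)$, and it is the derivative of
$$t\mapsto\mathbb E[\mathbf 1_{G_i}(X)\min\{tY_{i,e},M\}].$$
Similarly, a positive minimum in $R_\sigma$ is almost surely attained by exactly one edge. Splitting according to that edge gives
$$R_\sigma(w)=\sum_i\sum_{e\in E_i^+}\mathbb E\big[w_e(\xi_e)\,q_{i,e}(\xi_e,w_e(\xi_e))\big],\tag{12}$$
where the integrand is zero wherever $w_e=0$.

We call $w\in\mathcal W^+$ a *certificate of level $\delta$ and slack $s$* for $G$ if $w_o>0$, $q_{1,o}(w_o)\ge\delta$, and
$$q_{i,e}(\eta,w_e(\eta))+q_{j,e}(\eta,w_e(\eta))\ge1+s\tag{13}$$
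for every $e=\{i,j\}\in E$ and every $\eta$ with $w_e(\eta)>0$.

**Lemma 4** *Assume (B3) and fix $\sigma>0$.*

(i) *If $w$ is a certificate of level $\delta$ and slack $0$, then $p(G)\ge\delta-\kappa/w_o$.*

(ii) *If $0<\delta<p(G)-2\kappa$, then there is a Borel certificate of level $\delta$ and slack $\sigma$ with $w_o\ge1-2\kappa/(p(G)-\delta)$.*

*Proof* (i) By (12) and (13), $R_\sigma(w)\ge\sum_{e\in E}\mathbb E[w_e]+\delta w_o$. Now (9) and (10) give $p(G)w_o\ge\delta w_o-\kappa$.

(ii) The function
$$F(w)=R_\sigma(w)-(1+\sigma)\sum_{e\in E}\mathbb E[w_e]-\delta w_o$$
is concave and $L^2$-continuous, so it has a Borel maximizer $w$ on $\mathcal W^+$. By (9), (10) and the equality case of (10),
$$p(G)-\delta-\kappa\le F(w)\le(p(G)-\delta)w_o+\kappa.$$
This gives the stated bound on $w_o$, which is positive.

For $e=\{i,j\}$ and a Borel set $B\subseteq\{w_e>0\}$, replace $w_e$ by $(1-\theta\mathbf 1_B)w_e$ and differentiate $F$ at $\theta=0^+$. Since $0\le q_{i,e}\le1$, dominated convergence and optimality give
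$$\int_Bw_e(\eta)\big[q_{i,e}(\eta,w_e(\eta))+q_{j,e}(\eta,w_e(\eta))-1-\sigma\big]\,d\mathbb P_e(\eta)\ge0.$$
Thus (13) holds with $s=\sigma$ outside a Borel $\mathbb P_e$-null set $B_e^0$. Decreasing $w_o$ in the same way gives $q_{1,o}(w_o)\ge\delta$.

It remains to remove the exceptional sets. Let $B_e^{r+1}$ consist of $B_e^r$ and all $\eta$ for which
$$\Pr\{L_{i,e}(\eta,\zeta)_f\in B_f^r\}>0\quad\text{for some }i\in e,\ f\in E_i\setminus\{e\}.$$
By Fubini's theorem, these sets are Borel and null. Reset $w_e$ to zero on $\bigcup_rB_e^r$, for every $e\in E$. This changes neither $q_{1,o}$ nor $q_{i,e}(\eta,\cdot)$ for $\eta\notin\bigcup_rB^r_e$. Hence (13) now holds wherever $w_e>0$. □

*Proof of Theorem 6* Choose real numbers $z_0,z_1$ with $\Phi(z_k)<p(G^k)$. For small $\sigma>0$, Lemma 4(ii) gives Borel certificates $w^k$ for $G^k$ of level $\Phi(z_k)$ and slack $\sigma$, with $w_o^k\to1$ as $\sigma\to0$. For $e\in E\cup\{o\}$, define
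$$w_e^\lambda(\eta)=\sup\big\{w_e^0(\eta^0)^{1-\lambda}w_e^1(\eta^1)^\lambda:\ \eta=(1-\lambda)\eta^0+\lambda\eta^1\big\}.\tag{14}$$
The strict superlevel sets of $w^\lambda_e$ are linear images of Borel sets. They are analytic and hence universally measurable, so $w^\lambda\in\mathcal W^+$. For $k\in\{0,1,\lambda\}$, let $q^k$ denote (11) for the data $(G^k,w^k)$.

Let $\eta^\lambda=(1-\lambda)\eta^0+\lambda\eta^1$ and $t_\lambda=t_0^{1-\lambda}t_1^\lambda$, where $t_0,t_1>0$. We claim that, for real $c_0,c_1$,
$$q^k_{i,e}(\eta^k,t_k)\ge\Phi(c_k)\ \ (k=0,1)\quad\Longrightarrow\quad q^\lambda_{i,e}(\eta^\lambda,t_\lambda)\ge\Phi((1-\lambda)c_0+\lambda c_1).\tag{15}$$

To see this, let $A^k$ be the event in the last expression of (11), regarded as a set of values of the standard Gaussian vector $(\zeta,(N_{i,f})_f)$. Take a point of $A^0$ and a point of $A^1$, and form their convex combination with weights $1-\lambda$ and $\lambda$. At the new point:

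- $X$ is the convex combination of its two original values, and so lies in $G_i^\lambda$;
- each $Y_{i,f}$ is the weighted geometric mean of its original values;
- each $w_f^\lambda(X_f)$ is at least the weighted geometric mean of the original weights, by (14).

Taking weighted geometric means of the strict inequalities that define $A^0$ and $A^1$ shows that the new point lies in $A^\lambda$. Theorem 5 now gives (15).

Next fix $e=\{i,j\}$ and $\eta$ with $w_e^\lambda(\eta)>0$. Take any representation of $\eta$ in (14) with $t_k=w_e^k(\eta^k)>0$ for $k=0,1$. By (13), the interval
$$\big[\,1-q^k_{j,e}(\eta^k,t_k),\ q^k_{i,e}(\eta^k,t_k)\,\big]\subseteq[0,1]$$
has length at least $\sigma$, so it contains $\Phi(c_k)$ for some real $c_k$. Apply (15) at node $i$ with $c_k$, and at node $j$ with $-c_k$. Since $\Phi(c)+\Phi(-c)=1$, we obtain
$$q^\lambda_{i,e}(\eta,t_\lambda)+q^\lambda_{j,e}(\eta,t_\lambda)\ge1.$$
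Let $t_\lambda$ approach the supremum in (14). Continuity in $t$ gives (13) for $w^\lambda$ with slack $0$.

Applied to the edge $o$, (15) gives $q^\lambda_{1,o}(w_o^\lambda)\ge\Phi((1-\lambda)z_0+\lambda z_1)$. So $w^\lambda$ is a certificate for $G^\lambda$, and Lemma 4(i) yields
$$p(G^\lambda)\ge\Phi((1-\lambda)z_0+\lambda z_1)-\kappa/w_o^\lambda.$$
Let $\sigma\downarrow0$, and then let $z_k\uparrow\Phi^{-1}(p(G^k))$. □

**Theorem 7** *Under (B3) and right-hand side uncertainty, the function*
$$x\mapsto\Phi^{-1}\Big(\inf_{\mathbb P\in\mathcal P}\mathbb P\{\xi_i\in G_i(x)\ \forall i\}\Big)$$
*is concave on the convex set where the infimum is positive. In particular, $Z=Z_H$ is convex for every $\epsilon\in(0,1)$.*

*Proof* Since $a_i$ is constant, $G_i((1-\lambda)x^0+\lambda x^1)\supseteq(1-\lambda)G_i(x^0)+\lambda G_i(x^1)$. Apply Theorems 6 and 3. □

**Remark 3** The same proof covers inequalities $g_i(x,\xi_i)\le0$ with $g_i$ real-valued and jointly convex. The set $Z$ also remains convex if $\mathcal P$ is any union of classes of the form (B3), since it is then an intersection of convex sets. This allows uncertain means and covariances.

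**Remark 4** Taking disjoint copies of the $\xi_i$ shows that $Z_B$ is also convex for all $\epsilon\in(0,1)$, under Gaussian marginals and right-hand side uncertainty. Example 6 of [28] suggests that this can fail for $\epsilon>1/2$. However, eliminating the risk levels in that example gives
$$2\operatorname{erf}(x_1/\sqrt2)+\operatorname{erf}(x_2/\sqrt2)\ge3-2\epsilon,$$
whereas the right-hand side printed there is $2-2\epsilon$. The printed set therefore corresponds to the risk level $\epsilon+1/2$.

## 4 Ambiguity sets based on bivariate or discrete marginals

The weights in (4) are functions. We now give two settings in which finitely many variables suffice. In the first, $m=I$, the inequalities are $\hat\xi_i\le b_i(x)$, and a bivariate distribution is known on each edge of $T$.

**Theorem 8** *Let $\mathcal P$ consist of all distributions under which, for each $i\neq1$, the pair $(\hat\xi_i,\hat\xi_{i^-})$ is standard bivariate normal with a given correlation $\rho_i\in[0,1]$. Put*
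$$H(y)=\sum_i\Phi(-y_i)-\sum_{i\ne1}\mathbb P\{\hat\xi_i>y_i,\ \hat\xi_{i^-}>y_{i^-}\}.$$
*The worst-case probability of violating some inequality $\hat\xi_i\le b_i(x)$ equals $\min\{H(y):-\infty\le y_i\le b_i(x)\ \forall i\}$. Consequently,*
$$Z=\{x:\ \exists y\in\mathbb R^I,\ y_i\le b_i(x)\ \forall i,\ H(y)\le\epsilon\},$$
*and this set is convex for every $\epsilon\in(0,1)$.*

*Proof* Set $J_1=\{1\}$ and $J_i=\{i,i^-\}$ for $i\ne1$. Then (B3) holds and $J_{e(i)}=\{i^-\}$, so convexity follows from Theorem 7. By Hunter's inequality, $H(y)$ bounds the violation probability whenever $y_i\le b_i(x)$ for all $i$.

Conversely, take optimal sets $U_e$ in (6). Let $B_i\subseteq\mathbb R$ be the complement of $(-\infty,b_i(x)]\cap\bigcap_{j:\,j^-=i}U_{e(j)}$. Summing the charges (3), the worst-case violation probability equals
$$\mathbb P\{\hat\xi_1\in B_1\}+\sum_{i\ne1}\mathbb P\{\hat\xi_{i^-}\in U_{e(i)},\ \hat\xi_i\in B_i\}.$$
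Since $U_{e(i)}$ contains the complement of $B_{i^-}$, this is at least
$$\sum_i\mathbb P\{\hat\xi_i\in B_i\}-\sum_{i\ne1}\mathbb P\{\hat\xi_i\in B_i,\ \hat\xi_{i^-}\in B_{i^-}\}.\tag{16}$$
Define $y_i$ by $\Phi(-y_i)=\mathbb P\{\hat\xi_i\in B_i\}$. Then $y_i\le b_i(x)$.

Borell's noise stability theorem [1] states that, for a standard normal pair $(X,X')$ with nonnegative correlation, $\Pr\{X\in B,X'\in B'\}$ does not decrease when the Borel sets $B,B'$ are replaced by upper half-lines of the same measures. Hence (16) is at least $H(y)$.

Finally, Hunter's inequality gives $H(y)\ge1$ if some $y_i=-\infty$. So $H(y)\le\epsilon$ forces $y$ to be finite. □

**Remark 5** Rounding every $\Phi(-y_i)$ up to a multiple of $1/\lceil I/\alpha\rceil$ preserves the constraints $y_i\le b_i(x)$ and increases $H$ by at most $\alpha$. Dynamic programming on $T$ therefore evaluates the worst-case probability within $\alpha\in(0,1)$ using $O(I^3/\alpha^2)$ bivariate normal probabilities.

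**Example 1** Optimizing over $y$ is essential. Let $T$ be a star centered at node 1, let all $\rho_i=1$, and let $b_i=\beta$ for $i\ge2$. For $b_1\ge\beta$, the violation probability is $\Phi(-\beta)$, which is the value of $H$ at $y\equiv\beta$. As $b_1\to\infty$, both the Bonferroni bound and the ordinary Hunter bound $H(b)$ on $T$ tend to $(I-1)\Phi(-\beta)$. □

The second setting allows uncertain coefficients. It extends the mixed-integer reformulation in [28, Theorem 12] to overlapping marginals.

**Theorem 9** *Let $T$ be a junction tree and let $\mathcal P=\mathcal M(\mathbb P_1,\dots,\mathbb P_I)$, where the $\mathbb P_i$ are consistent and have finite supports $\Omega_i$. Let $\Omega_e$ be the support of $\mathbb P_e$. Let $S\subseteq\mathbb R^n$ be bounded, and let $\bar M\ge0$ be an upper bound on $a_i(x)^\top\omega-b_i(x)$ over $x\in S$, $i\in[I]$ and $\omega\in\Omega_i$. A point $x\in S$ lies in $Z$ if and only if there are $u_{i\omega}\in\{0,1\}$ and $w_{e\eta}\in[0,1]$ such that*
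$$\begin{aligned}
&a_i(x)^\top\omega\le b_i(x)+\bar M(1-u_{i\omega})&&\forall i,\ \omega\in\Omega_i,\\
&u_{i\omega}\le w_{e\,\omega_e}&&\forall i,\ \omega\in\Omega_i,\ e\in E_i,\\
&\sum_i\sum_{\omega\in\Omega_i}\mathbb P_i\{\omega\}u_{i\omega}-\sum_e\sum_{\eta\in\Omega_e}\mathbb P_e\{\eta\}w_{e\eta}\ge1-\epsilon,
\end{aligned}$$
*where $\omega_e$ is the subvector of $\omega$ indexed by $J_e$. For fixed $x$, the worst-case probability is given by one minimum cut computation.*

*Proof* The first two constraints imply $u_{i\omega}\le\mathbf 1_{G_i(x)}(\omega)\min_{e\in E_i}w_{e\,\omega_e}$. The third then gives $\Lambda(w)\ge1-\epsilon$, so $x\in Z$. Conversely, for $x\in Z$, take an optimal binary $w$ in (6) and set $u_{i\omega}=\mathbf 1_{G_i(x)}(\omega)\min_{e\in E_i}w_{e\,\omega_e}$.

For fixed $x$, problem (6) selects atoms $\omega\in\Omega_i\cap G_i(x)$ with profit $\mathbb P_i\{\omega\}$. Each selected atom requires its projections $\omega_e$, each of which is paid for once at cost $\mathbb P_e\{\omega_e\}$. This is a maximum-weight closure problem, which reduces to a minimum cut [16]. □

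## 5 Extension: unknown distributions of the shared parameters

Assumption (B2) generally fails when each marginal ranges over a Wasserstein ball, or over the distributions with a given mean and an upper bound on the covariance matrix. To cover such families, we let adjacent nodes transfer charge to one another.

For $\tau>0$, let $\ell_i^\tau$ be the charge (3) with $b_i(x)+\tau$ in place of $b_i(x)$.

**Theorem 10** *Let $T$ be a junction tree, and let $\mathcal P=\{\mathbb P:\operatorname{Proj}_i(\mathbb P)\in\mathcal C_i\ \forall i\}\ne\emptyset$, where each $\mathcal C_i$ is convex and compact under weak convergence. Then $x\in Z$ if and only if, for every $\tau>0$, there are continuous $w\in\mathcal W$ and bounded continuous functions $h_e:\mathbb R^{J_e}\to\mathbb R$ such that*
$$\sum_i\ \sup_{\mathbb P_i\in\mathcal C_i}\mathbb E_{\mathbb P_i}\Big[\ell_i^\tau(x,w;\xi_i)+h_{e(i)}-\sum_{j:\,j^-=i}h_{e(j)}\Big]\le\epsilon+\tau,\tag{17}$$
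*where $h_{e(1)}\equiv0$.*

*Proof* Suppose that (17) holds for every $\tau>0$, and let $\mathbb P\in\mathcal P$. The transfers cancel under $\mathbb P$, so (5) gives
$$\mathbb P\{a_i(x)^\top\xi_i\le b_i(x)+\tau\ \forall i\}\ge1-\epsilon-\tau.$$
Letting $\tau\downarrow0$ shows that $x\in Z$.

Conversely, let $x\in Z$ and $\tau>0$. The open set $O_i=\{\xi_i:a_i(x)^\top\xi_i<b_i(x)+\tau\}$ contains $G_i(x)$. For $\mathbf P\in\prod_i\mathcal C_i$, let $K(\mathbf P;w,h)$ be the sum of the expectations in (17), with the charges computed from the sets $O_i$.

For continuous $w$ and bounded continuous $h$, the integrands are bounded and upper semicontinuous. Thus $K$ is affine and upper semicontinuous in $\mathbf P$. It is convex in $(w,h)$.

If $\mathbf P$ is inconsistent, some bounded continuous $h_e$ has different expectations at the two ends of $e$. Scaling it gives $\inf_{w,h}K=-\infty$.

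If $\mathbf P$ is consistent, the transfers cancel and $\mathcal M(\mathbf P)\subseteq\mathcal P$. Every weight can be approximated in $L^1(\mathbb P_e)$ by continuous $[0,1]$-valued functions. Theorem 2 therefore gives $\inf_{w,h}K=1-p(O)\le\epsilon$.

By Lemma 2, some $(w,h)$ satisfies $\max_{\mathbf P}K\le\epsilon+\tau$. Replacing the strict inequalities in $O_i$ by weak ones can only decrease the charges, and (17) follows. □

## 6 Conclusion

Lossless risk allocation does not require disjoint uncertain parameters. Under (B1) and (B2), it is achieved by optimizing a Hunter-type bound along a junction tree, and no other kind of tree works for all instances. For Gaussian marginals on a junction tree, the resulting formula yields Ehrhard's inequality for the worst-case probability. Under right-hand side uncertainty, this gives convexity at every risk level.

We leave two questions open. The first is whether Theorem 6 holds for cyclic systems of Gaussian marginals. The second is whether the convex set in Theorem 7 has an efficient separation oracle when the shared subvectors have high dimension.
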